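# Minimax Dynamic Regret of Distributed Online Frank–Wolfe Optimization with Private Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed online Frank–Wolfe methods assume that every agent can optimize linear functions over the whole feasible set. We study the case where this set is the intersection of $n$ private sets, each available only to its owner through one linear oracle call per round. If the sets contain a known common ball, the agents can satisfy every constraint in every round, and the minimax dynamic regret for smooth convex losses is

$$\tilde\Theta\Big(n\min\Big\{T,\ T^{2/3}(1+H_T)^{1/3}+\sqrt{\tau T(1+H_T)}\Big\}\Big).$$

Here $H_T$ is the function variation and $\tau$ is the mixing time of a directed time-varying network. The algorithm need not know $H_T$. The lower bound holds for randomized algorithms with unlimited messages, even for two agents and linear losses, so the square-root rate known for a common set is unattainable. Without any constraint qualification, we also determine the optimal trade-off between regret and constraint violation for linear losses.

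## 1. Introduction

In many multi-agent problems the constraints are as scattered as the data. Each agent knows its own operating limits, and a common decision must respect all of them. This is the constrained consensus model of Nedić, Ozdaglar and Parrilo (2010). Its online, projection-free version is the following repeated game.

1. In round $t$, agent $i$ commits to a decision $x_{i,t}$.
2. It evaluates the gradient of its loss $f_{i,t}$ at one point and calls the linear oracle of its own set $X_i$ once.
3. It exchanges messages with its current neighbors.

The network tries to follow the solutions

$$x_t^*\in\arg\min_{x\in X}F_t(x),\qquad F_t=\sum_{i=1}^n f_{i,t},\qquad X=\bigcap_{i=1}^nX_i .\tag{1}$$

With $\operatorname{vio}(x)=\max_i\operatorname{dist}(x,X_i)$, agent $j$ is judged by

$$\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big],\qquad \mathbf{Vio}^j(T)=\sum_{t=1}^T\operatorname{vio}(x_{j,t}).\tag{2}$$

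Frank–Wolfe (FW) methods replace projections by linear optimization. They were brought to online learning by Hazan and Kale (2012), and to networks by Wai et al. (2017) and Zhang et al. (2017). Their dynamic regret is usually measured against the function variation $H_T$ of Besbes, Gur and Zeevi (2015).

Following Kalhan et al. (2021), Zhang, Shi, Zhang and Yuan (2023a) proved the bound $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ over time-varying networks, where $D_T$ is the gradient variation. That paper is our starting point. Wan, Zhang and Song (2023) removed $D_T$ and the need to know $H_T$ for a single learner. Zhang et al. (2023b) did so in networks by using many oracle calls per round.

All these methods need an oracle for $X$ itself, because their decisions are feasible as convex combinations of its outputs. This mechanism fails for private sets: an output of one agent's oracle need not lie in any other agent's set.

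For a fixed objective, FW splitting methods handle intersections at rates of order $t^{-1/2}$ up to logarithms, with iterates that are generally infeasible (Gidel, Pedregosa and Lacoste-Julien, 2018; Yurtsever et al., 2018; Woodstock and Pokutta, 2023). Li, Qu and Xu (2018) gave a decentralized method with $\mathcal O(1/\delta)$ communications and $\mathcal O(1/\delta^2)$ oracle calls for accuracy $\delta$. Recent $\Omega(T^{3/4})$ lower bounds concern static regret on a single set (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). We know of no earlier dynamic regret bound for (1) with private linear oracles.

**Table 1.** Dynamic regret with smooth convex losses and feasible decisions.

| Reference | Constraints | Network | Calls per agent | Regret | Matching lower bound |
|---|---|---|---|---|---|
| Wan et al. (2023) | one set | none | $T$ | $\mathcal O(\sqrt{T(1+H_T)})$ | no |
| Zhang et al. (2023a) | common | time-varying | $T$ | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ | no |
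| Zhang et al. (2023b) | common | time-varying | $\mathcal O(T^{1+\gamma})$ | $\mathcal O(T^{1-\gamma}+H_T)$ | no |
| This work | private | time-varying | $T$ | $\tilde{\mathcal O}(T^{2/3}(1+H_T)^{1/3}+\sqrt{\tau T(1+H_T)})$ | yes |

The contributions are as follows.

First, we construct a substitute for the linear oracle of $X$ from the private oracles. Its outputs may be infeasible, but their partial sums are almost feasible and almost optimal. The construction needs no constraint qualification or multiplier bound, and it loses only a factor $\sqrt{\log n}$ in the number of sets. It yields an algorithm that is exactly feasible when a common ball is known (Theorem 1) and can adapt to unknown variation (Theorem 2).

Second, we prove matching lower bounds (Theorem 3). The term $\sqrt{\tau TH_T}$ is the cost of keeping the sets apart, and it remains when agents can project onto their own sets. The term $T^{2/3}H_T^{1/3}$ is the further cost of having only linear oracles.

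Several ingredients come from earlier work.

- The algorithm uses FW as an approximate projection (Lan and Zhou, 2016), multiplier extrapolation (Chambolle and Pock, 2011), and the short step of Wan et al. (2023).
- Its control of accumulated residuals is related to Yu and Neely (2020). Its use of negative regret in place of a Slater condition is related to Sinha and Vaze (2024).
- The lower bound builds on sparsity arguments (Jaggi, 2013; Lan, 2013), chains split between two machines (Arjevani and Shamir, 2015), and hidden random directions (Nemirovski, 1994; Woodworth and Srebro, 2016).

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $[a]_+=\max\{a,0\}$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log n$ and $\log T$. "Private" refers to oracle access, not to a confidentiality guarantee.

## 2. Problem Formulation

### 2.1. The Optimization Problem

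There are $n\ge2$ agents and $T\ge4$ rounds. In round $t$, agent $i$ hears agent $j$ when $[A_t]_{ij}>0$. Given $c\in\mathbb R^d$, the oracle of agent $i$ returns a maximizer of $\langle c,\cdot\rangle$ over $X_i$. Decisions lie in $R\mathbb B$, and we write $\bar F_t=F_t/n$.

**Assumption 1.** The matrices $A_t$ are doubly stochastic. For a known integer $\tau$ and all $t,i,j$,
$$\big|n[A_{t+\tau-1}\cdots A_t]_{ij}-1\big|\le\tfrac12 .$$

**Assumption 2.** Each $X_i$ is compact and convex, and $r\mathbb B\subseteq X_i\subseteq R\mathbb B$ for known $R>0$ and $r\ge0$.

**Assumption 3.** Each $f_{i,t}$ is differentiable, with $\|\nabla f_{i,t}\|\le L$ on $R\mathbb B$.

**Assumption 4.** Each $\bar F_t$ is convex and has a $G$-Lipschitz gradient on $R\mathbb B$.

The agents know $n,T,L$ and $G$. Set $h_t=\max_{x\in R\mathbb B}|\bar F_{t+1}(x)-\bar F_t(x)|$ and

$$V_T=\sum_{t=1}^{T-1}h_t\ \le\ H_T=\sum_{t=1}^{T-1}\max_i\max_{x\in R\mathbb B}|f_{i,t+1}(x)-f_{i,t}(x)|,\qquad W=LR+V_T .\tag{3}$$

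**Remark 1.** Zhang et al. (2023a) assume doubly stochastic matrices with positive diagonals, nonzero entries at least $\zeta$, and strongly connected unions over windows of $Q$ rounds. These conditions imply Assumption 1 with $\tau=\mathcal O(Qn^2\zeta^{-1}\log n)$ (Nedić et al., 2008). When $r=0$, Assumption 2 provides only one common point. Our upper bounds depend on $V_T$, so the global loss may be redistributed among the agents in every round at no cost.

## 3. Algorithm Design and Convergence Analysis

### 3.1. Algorithm DOFW-PC

The algorithm, distributed online FW with private constraints, has two subroutines.

*Network sum.* Put $\varepsilon=1/(100T)$ and $S=\tau(\lceil\log_2(1/\varepsilon)\rceil+1)$. Given local vectors $y_i$, all agents obtain the same vector $\sum_i\omega_iy_i$ in $S$ rounds, where

$$|\omega_i-1|\le\varepsilon,\qquad\textstyle\sum_i\omega_i=n\tag{4}$$

(Lemma 1).

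*Local FW step.* Given $y$, agent $i$ uses $m$ oracle calls to find $v=\mathrm{FW}_i(y)\in X_i$ with

$$\langle y-v,\,x-v\rangle\le16R^2/m\qquad\text{for all }x\in X_i\tag{5}$$

(Lemma 2).

Let $p=2\log_2n$, $\chi=2p$ and $\Lambda=10\chi R^2$. Let $\Pi(y)=y/\max\{1,\|y\|/R\}$ be rescaling into $R\mathbb B$. Agent $i$ stores a residual $q_i$. Apart from $q_i$ and $v_i$, all variables are identical across agents. The instruction *Reset* sets $z,\hat\mu,\hat\mu^-$ and every $q_i$ to zero.

---

**Algorithm 1 (DOFW-PC).** Choose an even $m\in[4,T]$ and $\theta\in[0,1)$. Set $x=0$.

Repeat the following *epoch*. Set $\eta=\Lambda T/(mLR)$ and Reset. Then, for $k=1,\dots,m$, execute a *block* of $B=S+m$ rounds, during which every agent plays $x$:

1. In the first round $t$ of the block, agent $i$ evaluates $\nabla f_{i,t}(x)$. Set $\hat\mu^-\leftarrow\hat\mu$. One network sum gives
$$\hat g=\frac1n\sum_i\omega_i\nabla f_{i,t}(x),\qquad \hat\Sigma=\sum_i\omega_i\|q_i\|^p,\qquad \hat\mu=\hat\Sigma^{2/p-1}\sum_i\omega_i\|q_i\|^{p-2}q_i,$$
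with $\hat\mu=0$ if $\hat\Sigma=0$.
2. If $\hat\Sigma^{2/p}>5\Lambda$, halve $\eta$ and Reset.
3. Set $z\leftarrow\Pi\big(z-\chi^{-1}(\eta\hat g+2\hat\mu-\hat\mu^-)\big)$.
4. Agent $i$ computes $v_i=\mathrm{FW}_i(q_i+z)$ and sets $q_i\leftarrow q_i+z-v_i$.
5. At the end of the block, set $x\leftarrow x+\dfrac{(1-\theta)z-x}{m+k}$.

---

Step 5 is an FW update with $z$ in the role of the oracle output. The residual $q_i$ records the part of the past outputs that agent $i$ has not matched by points of $X_i$. Step 3 pushes against the largest residuals, and Step 2 lowers the weight of the objective if they still grow. Each message contains $2d+1$ numbers.

### 3.2. Main Convergence Results

Define

$$\rho_m=\frac{36R\sqrt{\log_2n}\,\log_2(8T)}{m}.\tag{6}$$

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 satisfies, for all $j$ and $t$,

$$\operatorname{vio}(x_{j,t})\le[(1-\theta)\rho_m-\theta r]_+,\tag{7}$$

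$$\frac1n\mathbf{Regret}_d^j(T)\le3\theta LRT+\frac{6GR^2T}{m}+6mBW.\tag{8}$$

The same bounds hold for any block length $B$ that accommodates the five steps, provided the agents query their gradients in a common round of each block.

*Proof.* Extend the losses beyond round $T$ by repeating the last ones. Fix an epoch. Let $x^0$ be its initial point and $x^k$ the point after block $k$. Let $z_k,v_{i,k}$ be the values computed in block $k$. Let $\phi_k$ be the average loss in the query round of that block, and put $g_k=\nabla\phi_k(x^{k-1})$. By Lemma 4, for all $k\le m$, all $i$ and all $x\in X$,

$$\Big\|\sum_{l\le k}(z_l-v_{i,l})\Big\|\le\frac{m\rho_m}2,\qquad\sum_{l\le k}\langle g_l,z_l-x\rangle\le\frac{2mLR}{T}.\tag{9}$$

*Feasibility.* Write $x^k=(1-\theta)y^k$. Step 5 gives $y^k=(my^0+\sum_{l\le k}z_l)/(m+k)$. By convexity of $X_i$ and (9),
$$\operatorname{dist}(y^k,X_i)\le\frac{m\operatorname{dist}(y^0,X_i)+m\rho_m/2}{m+k}.$$
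By induction over epochs, this distance is at most $\rho_m/2$ at the start of every epoch and at most $\rho_m$ throughout. For $u\in X_i$ we have $(1-\theta)u+\theta r\mathbb B\subseteq X_i$. Taking $u$ nearest to $y^k$ proves (7).

*Regret.* Fix $x\in X$. Smoothness, convexity and $\|x^k-x^{k-1}\|\le2R/(m+k)$ give

$$(m+k)[\phi_k(x^k)-\phi_k(x)]\le(m+k-1)[\phi_k(x^{k-1})-\phi_k(x)]+\langle g_k,z_k-x\rangle+\theta LR+\frac{2GR^2}{m}.$$

Let $\Xi_k=\bar F_t(x^k)-\bar F_t(x)$, where $t$ is the first round in which $x^k$ is played. Let $\bar h_k$ be the sum of $h_t$ over block $k$. Replacing the two brackets by $\Xi_k$ and $\Xi_{k-1}$ costs at most $2(m+k)\bar h_k$. Summing and using (9), we obtain

$$\Xi_k\le\frac m{m+k}\Xi_0+\beta+2\sum_{l\le k}\bar h_l,\qquad\beta=\frac{2LR}T+\theta LR+\frac{2GR^2}m .\tag{10}$$

Let $\nu_s$ be the sum of $h_t$ over epoch $s$. Let $U_s$ be the positive part of $\max_{x\in X}\Xi_0$ in that epoch. Then

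$$U_1\le LR,\qquad U_{s+1}\le\tfrac12U_s+\beta+2\nu_s .\tag{11}$$

By (10), each round of epoch $s$ contributes at most $U_s+\beta+2\nu_s$ to the left side of (8). By (11),
$$U_s\le2^{1-s}LR+2\beta+2\sum_{s'<s}2^{s'+1-s}\nu_{s'}.$$
An epoch has $mB$ rounds, so the total is at most $3\beta T+mB(2LR+6V_T)$. This implies (8), since $mB\ge4$. $\square$

For $r>0$, define
$$\kappa=\frac{LR^2}r+GR^2,\qquad\mathcal R=(\kappa T)^{2/3}W^{1/3}+\sqrt{\kappa\tau TW}.$$

**Corollary 1.**

(a) Let $r>0$ and $\theta=\rho_m/(\rho_m+r)$. Then all decisions lie in $X$. For some power of two $m\in[4,T]$, the regret is $\tilde{\mathcal O}(n\mathcal R)$.

(b) Let $r\ge0$ and $0<\rho\le R$. The agents can keep $\operatorname{vio}(x_{j,t})\le\rho$ in every round with regret
$$\tilde{\mathcal O}\Big(nGR\rho T+n\Big(\frac{R^2}{\rho^2}+\frac{\tau R}{\rho}\Big)W\Big).$$

*Proof.* (a) Feasibility follows from (7). The right side of (8) is $\tilde{\mathcal O}(\kappa T/m+m(m+\tau)W)$. Put
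$$m_*=\min\{(\kappa T/W)^{1/3},(\kappa T/(\tau W))^{1/2}\}.$$
Both $\kappa T/m_*$ and $m_*(m_*+\tau)W$ are at most $\mathcal R$. If $4\le m_*\le T$, round $m_*$ down to a power of two. Otherwise $\mathcal R\ge LRT/4$, and the trivial bound $2nLRT$ suffices.

(b) Take $\theta=0$ and the least even $m$ with $\rho_m\le\rho$. If this $m$ exceeds $T$, always play $0$. $\square$

The choice of $m$ in part (a) depends on $V_T$. The next result removes that dependence.

**Theorem 2.** Let Assumptions 1–4 hold with $r>0$. There is a deterministic algorithm that does not know $V_T$ and has regret $\tilde{\mathcal O}(n\mathcal R)$. Each agent makes at most one gradient query and one oracle call per round. All decisions and gradient queries lie in $X$.

*Proof.* Run $J=\lfloor\log_2T\rfloor-1$ copies of Algorithm 1, with $m=4,8,\dots,2^{J+1}$ and $\theta$ as in Corollary 1(a). Divide time into frames of $\ell=(J+1)S$ rounds. Each frame gives one slot of $S$ rounds to a master and one to each copy.

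A copy completes a block in $1+\lceil m/S\rceil$ frames, so Theorem 1 applies with $B\le(J+1)(m+2S)$. Hence the points of some copy have regret $\tilde{\mathcal O}(n\mathcal R)$. We may assume $\ell W\le\kappa T$ and $\ell\le T$, since otherwise $\sqrt{\kappa\ell TW}\ge LRT$ and the claim is trivial.

In frame $s$ the agents play the master's point $u_s$, with $u_1=0$. Let $y_{l,s}\in X$ be the current point of copy $l$. Let $\phi_s$ be the average loss in the first round of the frame. In its slot, which comes first, the master obtains $\hat g$ with $\|\hat g\|\le L$ and $\|\hat g-\nabla\phi_s(u_s)\|\le\varepsilon L$. With $C=4GR^2+2LR$, it sets

$$\sigma_s=\max_l\big[\langle\hat g,u_s-y_{l,s}\rangle-2\varepsilon LR\big]_+,\qquad u_{s+1}=u_s+\frac{\sigma_s}C(y_{l^*,s}-u_s),$$

where $l^*$ attains the maximum. Since $\sigma_s\le C$, we have $u_{s+1}\in X$.

Smoothness gives $\phi_s(u_{s+1})\le\phi_s(u_s)-\sigma_s^2/(2C)$. Telescoping with the functions $\phi_s-\phi_s(0)$ yields
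$$\sum_s\sigma_s^2\le2C(LR+2V_T)\le4CW.$$
By convexity, $\phi_s(u_s)-\phi_s(y_{l,s})\le\sigma_s+4\varepsilon LR$ for every $l$. There are at most $2T/\ell$ frames. By the Cauchy–Schwarz inequality, the master's regret exceeds that of any copy by at most
$$n\big(\sqrt{8C\ell TW}+LR+2\ell V_T\big)=\tilde{\mathcal O}\big(n\sqrt{\kappa\tau TW}\big).\qquad\square$$

**Remark 2.** In Corollary 1(a) and Theorem 2, the losses are evaluated only on $X$. For these results, Assumptions 3 and 4 and the maxima in (3) may be restricted to $X$.

## 4. Lower Bounds

Call agents 1 and 2 *$\Delta$-separated* if, in each window $\{s\Delta+1,\dots,(s+1)\Delta\}$, nothing learned by one of them can reach the other before its last oracle call in that window. There are two basic examples.

- The two agents are at distance $\Delta$ in a fixed undirected graph.
- $A_t=\mathbf1\mathbf1^\top/n$ when $\Delta$ divides $t$, and $A_t=I$ otherwise. This network satisfies Assumption 1 with $\tau=\Delta$.

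In this section algorithms may be randomized and may use unlimited messages, memory and computation. They may even see $F_t$ before choosing $x_{i,t}$.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let agents 1 and 2 be $\Delta$-separated. Let $0\le r\le R/6$, $\rho\ge0$ and $H>0$, and let $K\ge2$ be an even integer with $K\rho\le R/240$. Suppose that $d$ is sufficiently large and that an algorithm has $\mathbb E\,\mathbf{Vio}^j(T)\le\rho T$ on every instance satisfying Assumptions 2–4. Then some instance with linear losses and $H_T\le H$ has

$$\mathbb E\,\mathbf{Regret}_d^j(T)\ge c_0\,n\min\Big\{LRT,\ \frac{LR^2T}{rK},\ K(K+\Delta)H\Big\}.\tag{12}$$

The middle term is omitted when $r=0$. If the linear oracles are replaced by projection oracles, (12) holds with $K\Delta H$ as its last term.

*Proof.* Rescale points and losses so that $R=3$ and $L=2$. Then $r\le1/2$ and $20K\rho\le1/4$. Write $x=(x^\circ,x')\in\mathbb R\times\mathbb R^{d-1}$ and $e=(1,0)$.

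*Step 1: the form of the sets.* Divide the horizon into phases of $P$ rounds, the last possibly shorter. Each phase has its own hidden vectors $a_0,\dots,a_N$. Every hidden vector is supported on its own group of $d_0$ coordinates of $x'$, where its entries are independent and uniform on $\{\pm d_0^{-1/2}\}$. These vectors are therefore independent and orthonormal. If $c$ is independent of a hidden vector $a$, Hoeffding's inequality gives

$$\Pr\big(|\langle c,a\rangle|>\gamma\|c'\|\big)\le2\exp(-d_0\gamma^2/2).\tag{13}$$

Agents $i\ge3$ have $X_i=3\mathbb B$. Agent $i\in\{1,2\}$ has a finite family of *atoms* $b$, collected from all phases, with penalties $\gamma_b>0$. Given a weight set $\Omega$ and a radius $\varrho_i$, define

$$Y_i=\Big\{e+\sum_bw_bb+u:\ w\in\Omega,\ u\perp e,\ \|u\|\le\varrho_i-\sum_b\gamma_bw_b\Big\},\qquad X_i=\operatorname{conv}(r\mathbb B\cup Y_i).$$

The oracle returns the maximizer of least norm. For a query $c$ with $c'\ne0$, the maximizers over $Y_i$ come from the weights that maximize

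$$\sum_bw_b\operatorname{score}(b),\qquad\operatorname{score}(b)=\langle c,b\rangle-\gamma_b\|c'\|.\tag{14}$$

For $c'=0$, the answer does not depend on the atoms.

*Step 2: two constructions.* Put $\varrho=1/(160K)$. We list the atoms belonging to one phase.

**Construction A.** Take $P=K^2$, $N=64K^2$ and $\Omega=\{w\ge0:\sum_bw_b\le1\}$.

- Agent 1 has atoms $b_l=a_0+a_l$ with penalties $3\gamma l$, for $1\le l\le N$. Its radius is $\varrho_1=\varrho$.
- Agent 2 has the atom $a_0$ with penalty $3\gamma$. Its radius is $\varrho_2=\varrho+N^{-1/2}$.

Set $\bar x=e+a_0+N^{-1}\sum_{l=1}^Na_l$ and
$$\psi_1=a_0-\sum_{l=1}^Na_l,\qquad\psi_2=\sum_{l=1}^Pa_l,\qquad\psi_3=\sum_{l=P+1}^Na_l .$$

**Construction B.** Take $P=(K-1)\Delta$, $N=K$, $\Omega=\{w\ge0:\|w\|^2\le3/2\}$ and $\varrho_1=\varrho_2=\varrho$. The atoms are
$$b_{-1}=a_0,\qquad b_0=a_0+K^{-1/2}a_1,\qquad b_l=a_l+a_{l+1}\ \ (1\le l<K),\qquad b_K=a_K .$$
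Agent 1 owns those with even index, and agent 2 owns those with odd index. All penalties are $3\gamma$. Set $\bar x=e+a_0+K^{-1/2}\sum_{l=1}^Ka_l$ and
$$\psi_1=a_0+\sqrt K\sum_{l=1}^{K-1}(-1)^la_l,\qquad\psi_2=-\sqrt K\sum_{l=1}^K(-1)^la_l,\qquad\psi_3=\sqrt K\,a_K .$$

Choose $\gamma>0$ so small that $3\gamma N\le1/16$ and $\sum_b\gamma_bw_b\le\varrho$ on $\Omega$. Both constructions have the following properties.

- $r\mathbb B\subseteq X_i\subseteq3\mathbb B$. Indeed, atoms have norm at most $\sqrt2$, and in B each agent's atoms are mutually orthogonal.
- $\bar x\in X_1\cap X_2$. In A, agent 1 uses uniform weights on the atoms of the phase, and agent 2 uses weight $1$ on $a_0$ and a vector $u$ of norm $N^{-1/2}$. In B, each agent gives weight $1$ to its first atom of the phase and $K^{-1/2}$ to the other $K/2$.
- $a_0=\psi_1+\psi_2+\psi_3$. For $i=1,2$, the vector $\psi_i$ is orthogonal to $e$ and to all atoms of agent $i$.
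- $\|\psi_1\|+\|\psi_2\|\le10K$ and $\varrho_1\|\psi_1\|+\varrho_2\|\psi_2\|\le3/16$.

A point $y\in X_i$ has the form $(1-\lambda)y_1+\lambda y_2$ with $y_1\in Y_i$, $\|y_2\|\le r$ and $\lambda\in[0,1]$. Then $1-y^\circ\ge\lambda/2$, so
$$\langle\psi_i,y\rangle\le\|\psi_i\|(\varrho_i+\lambda r)\le\|\psi_i\|\big(\varrho_i+2r(1-y^\circ)\big).$$
Apply this to the points of $X_1$ and $X_2$ nearest to an arbitrary $x$. Since $2r\le1$ and $r(1-x^\circ)+\operatorname{vio}(x)\ge0$, we obtain

$$\langle a_0,x\rangle\le\tfrac3{16}+20K\big[r(1-x^\circ)+\operatorname{vio}(x)\big]+\langle\psi_3,x\rangle.\tag{15}$$

*Step 3: the losses.* Put
$$\alpha=\min\Big\{1,\frac1{20Kr},\frac{HP}{5T}\Big\}.$$
During a phase, every agent has the loss $-\alpha\langle20Kr\,e+a_0,x\rangle$. Its gradient has norm at most $\sqrt2$. There are at most $T/P$ changes, each of size at most $3\sqrt2\,\alpha$, so $H_T\le H$. Comparing with $\bar x$ and using (15) gives

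$$\bar F_t(x)-\bar F_t(x_t^*)\ge\alpha\big[\tfrac{13}{16}-20K\operatorname{vio}(x)-\langle\psi_3,x\rangle\big].\tag{16}$$

It remains to show that the agents cannot make $\langle\psi_3,x\rangle$ large.

*Step 4: what the agents can learn.* Consider an auxiliary run in which the oracles use only weights supported on *released* atoms. All atoms of earlier phases are released, and none of later phases. The current phase follows this schedule.

- In A, agent 2's atom is released throughout. In the $s$-th round of the phase, $b_1,\dots,b_s$ are released.
- In B, during the $s$-th window of the phase, the atoms $b_l$ with $l\le s-1$ are released. Here $1\le s\le K-1$.

Call a hidden vector *fresh* for a query in the following cases.

1. It belongs to a later phase.
2. In A, the query is made by agent 1 in the $s$-th round, and the vector is $a_l$ with $l\ge s$.
3. In B, it occurs in an unreleased atom of the querying agent.

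In the auxiliary run, each query is independent of its fresh vectors. In all but one case, no loss or oracle has yet used those vectors. The exception is $a_s$ in window $s$ of B, which is fresh for the owner of $b_s$. This vector first enters through the other agent's atom $b_{s-1}$ in the same window, so separation gives independence. Likewise, every decision during a phase is independent of the vectors in that phase's $\psi_3$.

Let $\mathcal E$ be the event that, in the auxiliary run,

- $|\langle c,a\rangle|\le\gamma\|c'\|$ for every query $c$ and each of its fresh vectors $a$;
- $|\langle x_{j,t},a\rangle|\le3\gamma$ for every $t$ and each hidden vector $a$ in the current $\psi_3$.

By (13) and a union bound, $\Pr(\mathcal E^c)\le\alpha/40$ when $d_0$ is large enough.

Suppose $\mathcal E$ holds, and let $c$ be a query with $c'\ne0$. An unreleased atom made of fresh vectors has score at most $(2\gamma-3\gamma)\|c'\|<0$. The only other unreleased atoms are the $b_l$ with $l>s$ in the current phase of A. Each has a strictly smaller score than $b_s$, and moving its weight to $b_s$ preserves membership in $\Omega$.

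Thus every maximizer of (14) is supported on released atoms, and the true and auxiliary oracles give the same answer. By induction on time, the two runs coincide on $\mathcal E$. In particular, $\langle\psi_3,x_{j,t}\rangle\le3\gamma N\le1/16$ on $\mathcal E$.

*Step 5: conclusion.* On $\mathcal E$, the right side of (16) at $x_{j,t}$ is at least $\alpha[3/4-20K\operatorname{vio}(x_{j,t})]$. Its left side is always at least $-9$. Therefore

$$\frac1n\mathbb E\,\mathbf{Regret}_d^j(T)\ge\frac34\alpha T-20K\alpha\rho T-10T\Pr(\mathcal E^c)\ge\frac{\alpha T}4 .$$

Some realization of the hidden vectors attains this bound. Choose the construction with the larger $P$, so that $P\ge K(K+\Delta)/3$. Undoing the scaling gives (12).

For projection oracles, use Construction B. If the auxiliary oracle projects $y$ to $v$, treat $c=y-v$ as the query in Step 4. It is independent of the fresh vectors, because none of them occurs in that agent's released atoms. On $\mathcal E$, the point $v$ therefore maximizes $\langle y-v,\cdot\rangle$ over the true set, so it is the true projection. The rest of the proof is unchanged. $\square$

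**Corollary 2 (minimax rates).** Let $H\ge LR$. Take the worst case over all dimensions and all instances satisfying Assumptions 1–4 with $H_T\le H$.

(a) If $0<r\le R/6$ and $G\le L/r$, the minimax regret of algorithms whose decisions always lie in $X$ is
$$\tilde\Theta\Big(n\min\Big\{LRT,\ \Big(\frac{LR^2T}r\Big)^{2/3}H^{1/3}+\sqrt{\frac{LR^2\,\tau TH}r}\Big\}\Big).$$

(b) If $r=0$, the losses are linear and $0<\rho\le R/480$, the minimax regret of algorithms with $\mathbb E\,\mathbf{Vio}^j(T)\le\rho T$ is
$$\tilde\Theta\Big(n\min\Big\{LRT,\ \Big(\frac{R^2}{\rho^2}+\frac{\tau R}\rho\Big)H\Big\}\Big).$$

*Proof.* The upper bounds follow from Theorem 2, Corollary 1(b) and the trivial bound $2nLRT$. For the lower bounds, apply Theorem 3 to the periodic network with $\Delta=\tau$.

In (a), put $Z=LR^2T/r$ and $K_*=\min\{(Z/H)^{1/3},(Z/(\tau H))^{1/2}\}$. Let $K$ be the least positive even integer with $K\ge K_*$. Then
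$$K(K+\tau)H\ge Z/K_*,\qquad Z/K\ge\tfrac14\min\{Z/K_*,LRT\}.$$
Since $Z/K_*=\max\{Z^{2/3}H^{1/3},\sqrt{Z\tau H}\}$, the claim follows.

In (b), take the largest even $K\le R/(240\rho)$. $\square$

**Remark 3.** On a fixed connected undirected graph of diameter $\Delta$, a breadth-first tree computes exact sums in $2\Delta$ rounds. Corollary 2 therefore holds on every such graph, with $\Delta$ in place of $\tau$.

**Remark 4.** An exact projection satisfies (5) and allows $B=S+1$. Under the conditions of Corollary 2(a), Theorems 1 and 3 give the minimax rate $\tilde\Theta(n\min\{LRT,\sqrt{\kappa\tau TH}\})$ for agents with private projection oracles.

**Remark 5.** For a fixed objective and $r>0$, recursion (11) gives a feasible $\delta$-minimizer of $\bar F$. Up to logarithms, it uses $\kappa^2/\delta^2$ oracle calls per set and $\kappa/\delta$ network sums. When $G\le L/r$, $r\le R/6$ and $\delta/(LR)$ is small enough, inequality (16) for a single phase shows that both counts are optimal up to logarithms. Thus no FW splitting method with feasible output has a dimension-free rate better than $t^{-1/2}$, even when $R/r$ is constant.

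## 5. Conclusions

We have determined, up to logarithms, the minimax dynamic regret of distributed projection-free optimization with private constraint sets. Given a common interior ball, every agent can satisfy all constraints in every round using only its own linear oracle. The regret then grows as $T^{2/3}(1+H_T)^{1/3}$, plus a network term that projections would not remove.

These results do not improve the known rates in $T$ and $H_T$ for a common set. The lower bound also needs a dimension that grows with the horizon. The optimal rates in fixed dimension, and for special families such as strongly convex sets, are left open.

## Appendix A. Some key lemmas

**Lemma 1.** Under Assumption 1, a network sum satisfying (4) takes $S$ rounds.

*Proof.* Let $E=\mathbf1\mathbf1^\top/n$. Doubly stochastic matrices satisfy $M_1M_2-E=(M_1-E)(M_2-E)$. By induction, every entry of a product of $l\tau$ consecutive matrices is within $2^{-l}/n$ of $1/n$.

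Run the iteration $y_i\leftarrow\sum_j[A_t]_{ij}y_j$ for $S-\tau$ rounds. Then $n$ times the value at agent 1 has the required form. Flood this value for $\tau$ more rounds. It reaches everyone, because a product of $\tau$ consecutive matrices has only positive entries. $\square$

**Lemma 2.** For even $m\ge4$, a point satisfying (5) can be found with $m$ oracle calls.

*Proof.* This is the standard FW gap estimate (Jaggi, 2013; Lan and Zhou, 2016). Start at $u_0=0$. Let $o_s$ be the oracle's answer to $y-u_s$, and put $\Gamma_s=\langle y-u_s,o_s-u_s\rangle$. Let $u_{s+1}$ be the point of the segment $[u_s,o_s]$ nearest to $y$. Return the $u_s$ with the least $\Gamma_s$ among $s<m$.

Let $\pi_s$ be the suboptimality of $u_s$ for $\frac12\|\cdot-y\|^2$ on $X_i$. Then
$$\pi_s\le\Gamma_s,\qquad\pi_{s+1}\le\pi_s-a\Gamma_s+2a^2R^2\quad(0\le a\le1).$$
Taking $a=2/(s+2)$ gives $\pi_s\le8R^2/(s+2)$ for $s\ge1$ by induction. Taking $a=4/m$ and summing over $m/2\le s<m$ then gives $2\min_s\Gamma_s\le32R^2/m$. $\square$

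For $q=(q_1,\dots,q_n)$, define
$$\|q\|_p=\Big(\sum_i\|q_i\|^p\Big)^{1/p},\qquad\Psi(q)=\tfrac12\|q\|_p^2,\qquad w_i(q)=\Big(\frac{\|q_i\|}{\|q\|_p}\Big)^{p-2},$$
with $w_i(0)=0$. The function $\Psi$ is convex and continuously differentiable, and $\nabla_i\Psi(q)=w_i(q)q_i$. Put $\mu(q)=\sum_iw_i(q)q_i$.

**Lemma 3.** For all $q$ and $\tilde q$, we have $\sum_iw_i(q)\le2$ and

$$\Psi(\tilde q)\ge\Psi(q)+\langle\nabla\Psi(q),\tilde q-q\rangle+\frac1{2\chi}\|\mu(\tilde q)-\mu(q)\|^2.\tag{17}$$

*Proof.* Hölder's inequality gives $\sum_iw_i\le n^{2/p}=2$.

The second derivative of $\|q_i\|^p$ in direction $y_i$ is at most $p(p-1)\|q_i\|^{p-2}\|y_i\|^2$, and $s\mapsto s^{2/p}$ is concave and increasing. Hence, for $q\ne0$, the second derivative of $\Psi$ in direction $(y_1,\dots,y_n)$ is at most
$$(p-1)\sum_iw_i\|y_i\|^2\le\chi\max_i\|y_i\|^2.$$

The function $D(\cdot)=\Psi(\cdot)-\Psi(q)-\langle\nabla\Psi(q),\cdot-q\rangle$ is nonnegative. For $y\in\mathbb R^d$, the bound on the second derivative gives
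$$0\le D\big(\tilde q-(y,\dots,y)\big)\le D(\tilde q)-\langle\mu(\tilde q)-\mu(q),y\rangle+\tfrac\chi2\|y\|^2 .$$
Choose $y=(\mu(\tilde q)-\mu(q))/\chi$. $\square$

**Lemma 4.** Under Assumptions 1–3, both inequalities in (9) hold in every epoch.

*Proof.* Call the blocks between consecutive Resets a *run*. We analyze one run and then combine the runs of an epoch.

*One run.* Number its blocks $k=1,2,\dots$, and let $q^k$ be the residuals after block $k$. Put $\mu_k=\mu(q^k)$ and $\xi_k=\mu_k-\mu_{k-1}$. Initially $q^0=0$ and $z_0=\mu_0=\xi_0=0$.

By (4), the ratio of $\hat\Sigma^{2/p}$ to $\|q\|_p^2$ lies in $[1-\varepsilon,1+\varepsilon]$ when $q\neq0$. Step 2 therefore has the following consequences.

- If it triggers a Reset, the discarded residuals satisfy $\Psi(q)\ge2\Lambda$.
- If it does not, then $\|q\|_p\le8\sqrt\chi R$.

Since $\chi\ge4$ and $\|z_k-v_{i,k}\|\le2R$, it follows that

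$$\|q_i^k\|\le9\sqrt\chi R\qquad\text{for all }i,k.\tag{18}$$

The coefficients of $\hat\mu$ differ from those of $\mu(q)$ by relative error at most $3\varepsilon$. Every estimate used in Step 3 has passed the test of Step 2 or has been reset to its exact value $0$. Its error is therefore at most $6\varepsilon\|q\|_p\le24\varepsilon\chi R$. Thus
$$z_k=\Pi\big(z_{k-1}-\chi^{-1}(c_k+\mu_{k-1}+\xi_{k-1})\big),\qquad\|c_k-\eta\hat g_k\|\le72\varepsilon\chi R,$$
for suitable vectors $c_k$.

Fix $x\in X$. Since $\Pi$ is the projection onto $R\mathbb B$,

$$\langle c_k+\mu_{k-1}+\xi_{k-1},z_k-x\rangle\le\frac\chi2\big(\|z_{k-1}-x\|^2-\|z_k-x\|^2-\|z_k-z_{k-1}\|^2\big).\tag{19}$$

By (5) and Step 4, $\langle q_i^k,x-v_{i,k}\rangle\le16R^2/m$. Apply Lemma 3 with $q=q^k$ and $\tilde q=q^{k-1}$ to obtain

$$\Psi(q^k)-\Psi(q^{k-1})+\frac{\|\xi_k\|^2}{2\chi}\le\sum_iw_i(q^k)\langle q_i^k,z_k-v_{i,k}\rangle\le\langle\mu_k,z_k-x\rangle+\frac{32R^2}m.\tag{20}$$

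Add (19) and (20), and use
$$-\langle\xi_{k-1},z_k-z_{k-1}\rangle-\frac\chi2\|z_k-z_{k-1}\|^2\le\frac{\|\xi_{k-1}\|^2}{2\chi}.$$
The result is

$$\langle c_k,z_k-x\rangle\le E_{k-1}-E_k+\frac{32R^2}m,\qquad E_k=\Psi(q^k)+\frac\chi2\Big\|z_k-x-\frac{\xi_k}\chi\Big\|^2 .$$

We have $E_0\le\chi R^2/2$ and $E_k\ge\Psi(q^k)$. A run has at most $m\le T$ blocks, so

$$\eta\sum_{l\le k}\langle\hat g_l,z_l-x\rangle\le\frac{\chi R^2}2+32R^2+144m\varepsilon\chi R^2-\Psi(q^k)\le\Lambda-\Psi(q^k).\tag{21}$$

*Combining runs.* Number the runs of the epoch $s=0,1,\dots$. Run $s$ uses $\eta_s=2^{-s}\eta_0$, where $\eta_0=\Lambda T/(mLR)$.

By (21), any initial part of run $s$ contributes at most $\Lambda/\eta_s$ to $\sum_l\langle\hat g_l,z_l-x\rangle$. A complete run ended by Step 2 contributes at most $-\Lambda/\eta_s$. For any initial part of the epoch that ends in run $s$, the total is therefore at most
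$$\frac\Lambda{\eta_0}\Big(2^s-\sum_{s'<s}2^{s'}\Big)=\frac{mLR}T .$$
Since $\|\hat g_l-g_l\|\le\varepsilon L$, replacing $\hat g_l$ by $g_l$ adds at most $2m\varepsilon LR\le mLR/T$. This proves the second inequality in (9).

Each $\hat g_l$ is a convex combination of local gradients, so every run contributes at least $-2mLR$. Hence Step 2 can end run $s$ only if $\Lambda/\eta_s\le2mLR$, that is, only if $2^s\le2T$. An epoch thus has at most $\log_2(8T)$ runs. Within a run, the partial sums of $z_l-v_{i,l}$ are the residuals $q_i^k$. By (18), every partial sum over the epoch has norm at most
$$9\sqrt\chi R\log_2(8T)=m\rho_m/2 .$$
This is the first inequality in (9). $\square$
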